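# Network Topology Determines the Value of Collaboration in Misspecified Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

When rewards are linear, agents on any connected network can match a central learner, up to a delay, by adding their statistics. This paper shows that robustness to misspecification breaks this principle, and identifies what replaces it. There are $N$ agents with $d$-dimensional features, catalogs of at most $K$ arms, and unknown misspecification levels $\varepsilon_n$. They play $T$ rounds and communicate over a bandwidth-limited graph $G$.

I define a max-flow parameter $\kappa(G)\in[\sqrt N,N]$ and give a protocol with regret $3T\sum_n\varepsilon_n+\tilde O(dK\kappa(G)\sqrt T)$, plus a delay term. Conversely, any guarantee of the form $AT\sum_n\varepsilon_n+B$ requires $B=\tilde\Omega(\kappa(G)\sqrt{T/\omega}/K)$, where $\omega$ is the treewidth. For $K\le d\le T$, this holds for all $A$ up to $2^{\Theta(\log d\log K/\log NT)}$. Thus $\kappa(G)\sqrt T$ is the optimal rate, up to factors polynomial in $d$ and $K$, on every graph of bounded treewidth. A star attains the centralized rate, while a binary tree with the same total bandwidth gains essentially nothing from collaboration. For a known common misspecification level, the threshold on $A$ is sharp up to the constant in its exponent.

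## 1 Introduction

Consider recommendation platforms that sell different products and fit one linear model of user response. The model is only approximately correct, and its error recurs in every round. Least-squares methods can multiply this error by $\sqrt d$ (Lattimore et al., 2020). A platform can avoid the multiplication by comparing policies directly, as EXP4 does (Auer et al., 2002), but it may have too little data to do this alone.

Anonymous (2027) formulate this setting with heterogeneous catalogs and agent-wise misspecification levels. Their algorithm, HM-UCB, pools least-squares statistics, and its stated bound carries the factor $\sqrt d$. They close by asking how central coordination and graph-structured communication can reduce the effect of misspecification.

This paper answers that question for networks of bounded treewidth. If the model error is to be amplified only slightly, observations cannot usefully be summarized on their way through the network. What matters is how many raw observations can flow to a single agent.

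### 1.1 Contribution

- **Upper bound on every graph.** Team-EXP4 amplifies misspecification by a factor of 3 without knowing the levels $\varepsilon_n$. Its remaining regret is governed by $\kappa(G)$ (Theorem 1).
- **Lower bound for every protocol.** The dependence on $\kappa(G)$ is necessary, up to the square root of the treewidth (Theorem 2). The bound allows unlimited computation and two-way interaction. It is nontrivial even when every agent can send its whole history to its neighbors.
- **A threshold.** If larger amplification is allowed, the centralized rate is nearly attainable on every connected graph (Theorem 3). The two ranges of amplification meet up to a constant in the exponent.

### 1.2 Related Work

**Misspecified Linear Bandits.** Lattimore et al. (2020) show that amplification of order $\sqrt{d/\log K}$ can be unavoidable when there are more arms than rounds. Foster and Rakhlin (2020) obtain amplification $\sqrt K$. Foster et al. (2020) and Takemura et al. (2021) obtain $\sqrt d$ without knowing $\varepsilon$. The lower bound here applies even when a central learner achieves constant amplification.

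**Multi-Agent Bandits.** For linear rewards, Wang et al. (2020) nearly match centralized regret with communication almost independent of $T$. Amani et al. (2023) identify the optimal communication cost, $\tilde\Theta(dN)$, for stochastic contexts. In their decentralized algorithm, the graph affects regret only through a delay. Here it affects the coefficient of $\sqrt T$.

**Learning under Information Constraints.** Garg et al. (2021) prove memory lower bounds for noisy parity, and two recent preprints obtain the optimal dependence on the noise (arXiv:2612.49123, arXiv:2612.50783). Lyu et al. (2023) treat several passes. Those results concern streams of random equations. Lemma 4 concerns public equations and interactive networks. It builds on the "bounded independence plus noise" approach of Haramaty et al. (2018) and Forbes and Kelley (2018), and on the variational view of belief propagation (Yedidia et al., 2005). The hard rewards use the duality of Dachman-Soled et al. (2015). Daniely (2016) earlier connected noisy sparse parities to agnostic linear learning.

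## 2 Problem Formulation

Let $N,d,K\ge2$ and $H=NT$, and let $\log$ denote the base-2 logarithm. Agent $n\in[N]$ has a catalog of at most $K$ arms. In round $t$ it sees their features $x_t(i)\in\mathbb R^d$, with $\|x_t(i)\|\le1$. It pulls an arm $i_{t,n}$ and receives an independent reward in $[-1,1]$ with mean $\mu_{t,n}(i_{t,n})$. Features and means are arbitrary but fixed in advance. A pair $(t,n)$ is called a *slot*. The joint regret is
$$R(T)=\sum_{t,n}\Big(\max_i\mu_{t,n}(i)-\mu_{t,n}(i_{t,n})\Big).$$

The agents are the vertices of a known connected graph $G$. After each round, link $e$ carries $b_e\ge1$ bits in each direction. Shared randomness is allowed. Let $\omega$ be the treewidth of $G$ and $L$ the length of its longest simple path. For a tree, $\omega=1$ and $L$ is the diameter.

**Definition 1 (Amplification and overhead).** An instance has *levels* $(\varepsilon_n)$ if some $\theta$ with $\|\theta\|\le1$ satisfies $|\mu_{t,n}(i)-\theta^\top x_t(i)|\le\varepsilon_n$ for all $t,n,i$. A protocol has *amplification* $A$ and *overhead* $B$ if every instance with levels $(\varepsilon_n)$ satisfies
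$$\mathbb E R(T)\le AT\sum_n\varepsilon_n+B.$$
The infimum of achievable overheads is denoted $B_A^*(G)$.

**Definition 2 (Intake).** For $U\subseteq[N]$, the *intake* $F(U)$ is the largest number of agents of $U$ that can be joined to one common vertex by paths using each link $e$ at most $b_e$ times. An agent is joined to itself by the empty path. Set
$$\kappa(G)=\max_{\emptyset\ne U\subseteq[N]}\frac{|U|}{\sqrt{F(U)}}.$$

The maximum over $U$ reflects catalog heterogeneity: agents outside $U$ may know nothing useful to those inside it.

## 3 Algorithm

A *$(g,h)$-team* consists of $gh$ agents and simple paths joining them to one vertex, its *hub*, such that each link $e$ is used at most $hb_e$ times. If each member reports a $1/h$ fraction of its data, the hub collects as much as $g$ agents produce. Lemma 2 partitions the agents into teams whose paths overlap little.

Both algorithms in this paper round feature coordinates toward zero to multiples of $1/(dH)$, and replace each reward by a random sign with the same mean. After this preprocessing, every parameter within distance $1/H$ of $\theta$ has prediction error at most $\varepsilon_n+2/H$.

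Let $\Theta$ be a $1/H$-net of the unit ball with $|\Theta|\le(3H)^d$. To *follow* $\vartheta\in\Theta$ means to pull the arm maximizing $\vartheta^\top x$, with fixed tie-breaking. A *block* is $\beta=\lceil CdK\log^5(dH)\rceil$ rounds, and an *epoch* is $L$ blocks.

**Algorithm 1: Team-EXP4, for one $(g,h)$-team.** Play arbitrarily in the first epoch. The hub keeps three distributions on $\Theta$, initially uniform, and uses them cyclically. In an epoch with distribution $Q$:

1. The hub marks each slot as a *probe* independently with probability $\rho=1/(h\beta)$.
2. Each probe follows its own independent draw from $Q$. All other slots follow one common draw from $Q$.
3. Each probe $i$ reports its features, its arm $a_i$ and its reward $r_i$.
4. Let $P_i(a)$ be the $Q$-probability of pulling $a$ in slot $i$. The hub computes
$$\hat\ell_i(\vartheta)=\mathbf 1\{i\text{ is a probe and }\vartheta\text{ pulls }a_i\}\,\frac{1-r_i}{2\rho P_i(a_i)}$$
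and updates $Q'(\vartheta)\propto Q(\vartheta)\exp(-\eta\sum_i\hat\ell_i(\vartheta))$.

The rate $\eta$ is set in Lemma 3. The estimator combines EXP4 with label-efficient sampling (Cesa-Bianchi et al., 2005). The new component is the choice of teams.

## 4 Theoretical Findings

Proofs are sketched in Appendix B and given in Appendix C. The notation $\tilde O$ hides powers of $\log(dH)$.

### 4.1 Upper Bound

**Theorem 1.** On every connected graph, without knowledge of $(\varepsilon_n)$, Team-EXP4 satisfies
$$\mathbb E R(T)\le3T\sum_n\varepsilon_n+\tilde O\big(dK\,\kappa(G)\sqrt T+d^2KNL\big).$$

*Table 1. Comparison of bounds, omitting logarithms and delay terms.*

| Method | Communication | Amplification | Remaining regret |
|---|---|---|---|
| EXP4 at each agent | none | $2$ | $N\sqrt{dKT}$ |
| HM-UCB, as stated | unrestricted | $\sqrt d$ | $\sqrt{dNT}$ |
| Amani et al. (2023) | any graph | linear rewards only | $\sqrt{dNT}$ |
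| Theorem 1 | any graph | $3$ | $dK\kappa(G)\sqrt T$ |
| Theorem 2 (lower bound) | any graph | as in Condition 1 | $\kappa(G)\sqrt{T/\omega}/K$ |

### 4.2 Lower Bound

Let $c>0$ be a sufficiently small universal constant, and put
$$\xi=\frac{\log d\,\log K}{\log H}.$$

**Condition 1.** $K\le d\le T$, $A\ge1$, and $\log(2A)\le c\xi$.

When $d$, $K$ and $H$ are polynomially related, this allows $A=d^{\Omega(1)}$.

**Theorem 2.** Assume Condition 1. Fix any protocol on $G$, any nonempty $U\subseteq[N]$, and any
$$0<\varepsilon\le\frac{c}{AK\sqrt{\omega\,T F(U)\log d}}.\tag{1}$$
There is an instance with levels $\varepsilon_n=\varepsilon\mathbf 1\{n\in U\}$ on which $\mathbb E R(T)\ge2A\varepsilon|U|T$. Consequently,
$$B_A^*(G)\ge\frac{c\,\kappa(G)\sqrt T}{K\sqrt{\omega\log d}}.$$

### 4.3 On the Near-Optimality of Team-EXP4

If $T\ge NL^2$, then $NL\le\sqrt{NT}\le\kappa(G)\sqrt T$. The two theorems therefore give the main result.

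**Corollary 1 (Tightness).** Assume Condition 1, $A\ge3$ and $T\ge NL^2$. Then
$$\frac{c}{K\sqrt{\omega\log d}}\le\frac{B_A^*(G)}{\kappa(G)\sqrt T}\le\tilde O(d^2K).$$

Every $A=H^{o(1)}$ satisfies Condition 1 for a suitable $d=K=H^{o(1)}$. In that regime, $B_A^*(G)=\kappa(G)\sqrt T\,H^{\pm o(1)}$ on all graphs of treewidth $H^{o(1)}$.

The restriction on $A$ is necessary.

**Theorem 3.** Let $p\ge2$ be even, and suppose a bound $\varepsilon\ge\max_n\varepsilon_n$ is known. On every connected graph, some protocol satisfies
$$\mathbb E R(T)\le CK^{1/(p-1)}\varepsilon NT+K\big(d\log(dH)\big)^{Cp}\big(\sqrt{NT}+NL\big).$$

Taking the least even $p$ with $p-1\ge\zeta\log H/\log d$ gives the following.

**Corollary 2 (Threshold).** Fix $\zeta\in(0,1)$. Suppose $\max\{K,\log H\}\le d\le H^\zeta$, $T\ge NL^2$, and $\varepsilon$ is known. Every connected graph admits regret $O(2^{\xi/\zeta})\,\varepsilon NT+H^{1/2+O(\zeta)}$.

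Theorem 2 with $U=[N]$ also holds for a known common $\varepsilon$. The polynomial effect of topology thus disappears at amplification $2^{\Theta(\xi)}$.

## 5 Case Study

All links in this section have capacity one unless stated otherwise.

### 5.1 Central Coordination versus a Binary Tree

On a star, $F(U)=|U|$, so $\kappa=\sqrt N$. On a binary tree, $F(U)\le4$, so $\kappa\ge N/2$. Both graphs have $N-1$ links.

Take $T=N$, $d=K=\lfloor N^{1/20}\rfloor$, and the largest $A$ allowed by Condition 1. Choose $\varepsilon$ by equality in (1) for the binary tree with $U=[N]$. For large $N$ we have $\varepsilon NT\ge N^{1.4}$, while the overhead on the star is $\tilde O(N^{1.15})$. The minimax regret is therefore at most $(3+o(1))\varepsilon NT$ on the star, and at least $d^{\Omega(1)}\varepsilon NT$ on the tree.

The separation persists, with $\varepsilon$ again given by (1), when every tree link carries $d^3$ bits per round. That is enough for each agent to send all of its own observations to its neighbors.

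### 5.2 Hierarchies and Other Graphs

On a complete $D$-ary tree, $F([N])\le D+2$. Routing to the root gives $F(U)\ge|U|D/N$. Hence $\kappa=\Theta(N/\sqrt D)$: the hierarchy performs like separate groups of $D$ agents, whatever its depth.

If a path of $N/2$ agents is attached to a star, taking $U$ to be the path gives $\kappa=\Theta(N)$. One well-connected coordinator is therefore not enough.

On the $\sqrt N\times\sqrt N$ grid, Theorem 2 gives overhead $\tilde\Omega(N^{3/4}\sqrt T/K)$.

## 6 Conclusion and Future Work

At small amplification, a max-flow parameter determines the value of collaboration on every network of bounded treewidth. Several questions remain. The bounds differ by factors polynomial in $d$ and $K$, and they do not match on graphs of large treewidth, such as expanders. The lower bound uses disjoint catalogs. The algorithms are not computationally efficient, and no experiments are reported.

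## A Useful Facts

**Fact 1 (Hypercontractivity; O'Donnell, 2014, Theorems 9.21–9.22).** A polynomial $g$ of degree at most $l$ in independent uniform signs satisfies $\|g\|_r\le(r-1)^{l/2}\|g\|_2$ for $r\ge2$, and $\|g\|_2\le e^l\|g\|_1$.

**Fact 2 (Johnson–Lindenstrauss).** For $k\ge2$ unit vectors, $\delta\in(0,1)$ and $d\ge C\delta^{-2}\log k$, some linear map into $\mathbb R^d$ preserves all their inner products and squared norms within $\delta$.

**Fact 3 (Shallow cuts; Grötschel et al., 1988, §3.3).** Let $\mathcal E\subset\mathbb R^d$ be a centered ellipsoid, and write $\|v\|_{\mathcal E}=\max_{u\in\mathcal E}v^\top u$. For $v\ne0$, the set $\{u\in\mathcal E:v^\top u\le\|v\|_{\mathcal E}/(4d)\}$ lies in an ellipsoid of volume at most $e^{-\Omega(1/d)}\operatorname{vol}\mathcal E$.

Write $b(\partial Z)$ for the total capacity of the links leaving $Z$.

**Lemma 1 (Partition).** For every $U$, the vertices can be partitioned into connected sets $Z$ with $|U\cap Z|+b(\partial Z)\le F(U)$.

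*Proof.* This is a standard uncrossing argument. Let $\pi(Z)=|U\cap Z|+b(\partial Z)$. By max-flow min-cut, every vertex lies in a set with $\pi\le F(U)$. Choose a cover by such sets with least total size. Counting vertices and links gives
$$\pi(X\setminus Y)+\pi(Y\setminus X)\le\pi(X)+\pi(Y).$$
If two members intersected, one could be replaced by its difference with the other, contradicting minimality. So the cover is a partition. Splitting its members into connected components does not increase $\pi$. ∎

## B Proof Sketches

**Theorem 1.** Teams are extracted greedily inside the parts given by Lemma 1, which limits their overlap. The best linear policy has small regret, and this makes the cost of simultaneous play additive.

**Theorem 2.** The hard reward is nearly linear in the features, yet each observation can be simulated from one noisy parity of a hidden string. Low-degree truncations of the likelihood ratio stay close to 1 and nearly satisfy the belief propagation equations. A relative-entropy argument shows that they approximate the true likelihoods.

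**Theorem 3.** Moment tensors can be added along a spanning tree. They provide cuts for an ellipsoid method that controls the $p$-th moment of the prediction error.

## C Detailed Proofs

### C.1 Proof of Theorem 1

**Lemma 2 (Teams).** Let $k=\lceil\log N\rceil$. The agents can be partitioned into teams so that each link is used by at most $(k+1)^3$ teams and
$$\sum_{\text{teams}}h\sqrt g\le(k+2)\sqrt{2k+2}\;\kappa(G).$$

*Proof.* Let $F_h$ denote intake under capacities $hb_e$, and let $U$ be the current set of unassigned agents. Fix $g$. We remove teams in stages $i=1,\dots,k$, with $h=2^{k-i}$, so that after stage $i$,
$$F_h(U)\le(i+1)gh.$$
For $i=0$ this holds because $N\le2^k$.

Before stage $i$ we have $F_{2h}(U)\le2igh$. Lemma 1, with capacities $2hb_e$, gives parts $Z$ satisfying $|U\cap Z|\le2igh$ and $h\,b(\partial Z)\le igh$. In each part, remove $(g,h)$-teams whose paths stay inside the part, for as long as possible. At most $2i$ teams are removed from each part.

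Now take any feasible family of paths from remaining agents to a vertex of $Z$. Fewer than $gh$ of them stay inside $Z$, and at most $igh$ cross its boundary. This proves the invariant. After stage $k$ we have $F(U)\le(k+1)g$, and each link has been used by at most $k(k+1)$ teams.

Run this procedure for $g=2^k,2^{k-1},\dots,1$. When the value $g$ is reached, $F(U)\le2(k+1)g$, so $|U|\le\kappa(G)\sqrt{(2k+2)g}$. A team has $gh$ members, so the teams with this value of $g$ contribute at most $|U|/\sqrt g\le\kappa(G)\sqrt{2k+2}$. At most $\kappa(G)\sqrt{k+1}$ agents remain at the end. Make each a $(1,1)$-team. ∎

**Lemma 3 (One team).** If all messages arrive on time, a $(g,h)$-team has expected regret at most
$$3T\sum_{n\in\text{team}}(\varepsilon_n+2/H)+O\Big(h\sqrt{gKT\beta\ln|\Theta|}+ghL\beta\ln|\Theta|\Big).$$

*Proof.* An epoch has at most $H_0=ghL\beta$ slots, and the first epoch costs at most $2H_0$. Suppose $\eta\le1/(5H_0)$. Fix a later epoch and condition on its distribution $Q$.

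Let $\ell_i(\vartheta)\in[0,1]$ be the mean of $(1-r_i)/2$ when slot $i$ follows $\vartheta$. Let $P_i(\vartheta)$ be the $P_i$-probability of the arm that $\vartheta$ pulls. The estimates $\hat\ell_i(\vartheta)$ are nonnegative, unbiased and independent across slots, with second moments at most $1/(\rho P_i(\vartheta))$. Hence
$$\mathbb E e^{-\eta\hat\ell_i(\vartheta)}\le e^{-\eta(\ell_i(\vartheta)-v_i(\vartheta))},\qquad v_i(\vartheta)=\min\Big\{\ell_i(\vartheta),\frac{\eta}{2\rho P_i(\vartheta)}\Big\}.$$
Moreover, $\mathbb E_Qv_i\le\eta K/(2\rho)$.

Let $\vartheta^*$ be a net point nearest to $\theta$. Let $\mathcal R(\vartheta)\ge0$ be half the regret of following $\vartheta$ throughout the epoch. Put $V=\sum_iv_i$ and $X=\mathcal R-\mathcal R(\vartheta^*)-V$. Then $|X|\le H_0$ and $|X|\le\mathcal R+\mathcal R(\vartheta^*)+V$. By Jensen's inequality and $e^{-x}\le1-x+x^2$ for $|x|\le1$,
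$$\mathbb E\ln\frac{Q'(\vartheta^*)}{Q(\vartheta^*)}\ge-\ln\mathbb E_Qe^{-\eta X}\ge\eta\,\mathbb E_Q\Big[X-\frac{|X|}5\Big]\ge\eta\,\mathbb E_Q\Big[\frac45\mathcal R-\frac65\big(\mathcal R(\vartheta^*)+V\big)\Big].$$

Summed over epochs, the left side is at most $3\ln|\Theta|$. The team's expected regret in the epoch is $2\mathbb E_Q\mathcal R$. Its total over these epochs is therefore at most $3/2$ times that of $\vartheta^*$, plus
$$O\big(\eta KghT/\rho+\eta^{-1}\ln|\Theta|\big).$$
The policy $\vartheta^*$ loses at most $2(\varepsilon_n+2/H)$ per slot. Choose $\eta=\min\{1/(5H_0),\sqrt{\rho\ln|\Theta|/(KghT)}\}$. ∎

It remains to deliver the messages. Each draw or report, with its address, fits in a packet of $O(dK\log(dH))$ bits. Packets move one link per block along the team's paths. A draw leaves the hub $L$ blocks before it is needed, and a report leaves in the block after its slot. The common draw is multicast once per epoch. Reports from epoch $i$ thus arrive by the end of epoch $i+1$, before any draw for epoch $i+3$ is sent.

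In a block, each team sends at most $2b_e+1$ packets across $e$ in expectation. By Lemma 2, Chernoff's bound and a union bound, with probability at least $1-1/H$ every link carries $O(b_e\log^4(dH))$ packets in every block. These fit in its $\beta b_e$ bits. Overflow therefore adds at most 2 to the expected regret.

Summing Lemma 3 over the teams of Lemma 2 proves Theorem 1. ∎

### C.2 Proof of Theorem 2

Consider a deterministic synchronous protocol on a graph with $M$ vertices. Some leaves are *sources*: source $i$ holds a sign $y_i$ and sends it to its neighbor. Other vertices have no input. For a vertex set $Z$, let $W_Z$ be the transcript, in both directions, of all links leaving $Z$. A *hierarchy* is the family of sets obtained by recursively splitting the vertex set in two until only singletons remain.

**Lemma 4 (Networks cannot accumulate weak signals).** Let $j\ge4$ be even and $S\ge j$. Suppose $W_Z$ takes at most $2^S$ values for every $Z$ in some hierarchy. Let $\sigma$ be a vector of $j^2$-wise independent uniform signs. Under $\mathbb P_\sigma$ the inputs are independent with means $\lambda\sigma_i$, and under $\mathbb P_0$ they are uniform. If
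$$\gamma:=\lambda\sqrt{jS}\le2^{-11}M^{-4/j},$$
then every non-source vertex $v$ satisfies
$$\mathbb E_\sigma\big\|\mathbb P_\sigma(W_{\{v\}}\in\cdot)-\mathbb P_0(W_{\{v\}}\in\cdot)\big\|_1\le1/20.$$

*Proof.* Conditional expectations $\mathbb E_0$ hold $\sigma$ fixed. Norms of random variables average over $\sigma$ and an independent uniform $y$.

Messages on links touching $Z$ are determined by $W_Z$ and the inputs in $Z$. Each event $\{W_Z=w\}$ is a product of a set of inside inputs and a set of outside inputs. So these two groups of inputs are independent under $\mathbb P_0$ given $W_Z$. Applying this to disjoint sets $X$ and $Y$ in turn gives, for functions $g_X,g_Y$ of their respective inputs,
$$\mathbb E_0[g_Xg_Y\mid W_{X\cup Y}]=\mathbb E_0\big[\mathbb E_0[g_X\mid W_X]\,\mathbb E_0[g_Y\mid W_Y]\bigm|W_{X\cup Y}\big].\tag{2}$$

*Step 1: a moment bound.* Write $y_J=\prod_{i\in J}y_i$, and similarly $\sigma_J$. Let $W$ be a function of $y$ with at most $2^S$ values, and let $\mathcal J$ be a family of $l$-element sets of sources. For even $r\le j$ with $rl\le j^2$, we claim
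$$\Big\|\mathbb E_0\Big[\sum_{J\in\mathcal J}\lambda^l\sigma_Jy_J\Bigm|W\Big]\Big\|_r\le2\gamma^l.\tag{3}$$

Fix a value $w$ of probability $\pi_w>0$, and put $c_J=\mathbb E_0[y_J\mid W=w]$. Hölder's inequality with exponent $S$ and Fact 1 give
$$\|c\|_2^2=\mathbb E_0\Big[\sum_Jc_Jy_J\Bigm|W=w\Big]\le\pi_w^{-1/S}S^{l/2}\|c\|_2.$$
The $r$-th moment of $\sum_Jc_J\sigma_J$ is the same as for fully independent signs. By Fact 1 it is at most $(rS)^{rl/2}\pi_w^{-r/S}$. Finally, $\sum_w\pi_w^{1-r/S}\le2^r$ by Jensen's inequality. This proves (3).

*Step 2: truncated likelihoods.* Let $\Lambda_Z=\prod_{i\in Z}(1+\lambda\sigma_iy_i)$, where the product is over sources. Let $\Lambda_Z^{\le j}$ be its part of degree at most $j$ in $y$. For $Z$ in the hierarchy, or the complement of such a set, define
$$\alpha_Z=\mathbb E_0[\Lambda_Z^{\le j}\mid W_Z],\qquad\phi_Z=\alpha_Z\text{ clipped to }[1/2,3/2].$$
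By (3), $\|\alpha_Z-1\|_j\le4\gamma$. Pointwise, $|\alpha_Z-\phi_Z|\le\frac12(2|\alpha_Z-1|)^{j/2}$. Hence $\|\alpha_Z-\phi_Z\|_2\le\frac12(8\gamma)^{j/2}$.

Let $X,Y$ be disjoint, with $\phi_X$, $\phi_Y$ and $\phi_{X\cup Y}$ all defined. The difference $\Lambda_X^{\le j}\Lambda_Y^{\le j}-\Lambda_{X\cup Y}^{\le j}$ is a sum of distinct monomials $\lambda^{|J|}\sigma_Jy_J$ with $j<|J|\le2j$. By (2), and (3) with $r=2$,
$$\big\|\alpha_{X\cup Y}-\mathbb E_0[\alpha_X\alpha_Y\mid W_{X\cup Y}]\big\|_1\le4\gamma^{j+1}.$$
Every $\alpha$ and $\phi$ has $L_2$ norm at most $3/2$, so Cauchy–Schwarz gives
$$\big\|\phi_{X\cup Y}-\mathbb E_0[\phi_X\phi_Y\mid W_{X\cup Y}]\big\|_1\le\delta:=3(8\gamma)^{j/2}\le3\cdot2^{-16}M^{-2}.\tag{4}$$

*Step 3: an auxiliary law.* Given $W_Z$, the transcripts of the descendants of $Z$ in the hierarchy are $\mathbb P_0$-independent of all the others. So $\mathbb P_0$ can be generated from the top down, drawing $(W_X,W_Y)$ given $W_Z$ at each split $Z=X\sqcup Y$. Reweight this step by
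$$R_Z=\phi_X\phi_Y/\psi_Z,\qquad\psi_Z=\mathbb E_0[\phi_X\phi_Y\mid W_Z]\in[1/4,9/4].$$
The source transcripts determine $y$. We therefore obtain a probability law $\mathbb Q_\sigma$ on inputs with density $\prod_ZR_Z$.

Let $D_Z$ be the density of $W_Z$ under $\mathbb Q_\sigma$ relative to $\mathbb P_0$, and let $e_Z=\|D_Z-\phi_Z\phi_{Z^c}\|_1$. At the root, $e_Z=0$. At a split, $D_X$ is the image of $D_Z$ under the map $g\mapsto\mathbb E_0[gR_Z\mid W_X]$. This map is an $L_1$ contraction on functions of $W_Z$.

By (4), $\phi_Z\phi_{Z^c}$ is within $3\delta/2$ of $\psi_Z\phi_{Z^c}$. The map sends the latter to $\phi_X\mathbb E_0[\phi_Y\phi_{Z^c}\mid W_X]$. Since $X^c=Y\sqcup Z^c$, (4) shows that this is within $3\delta/2$ of $\phi_X\phi_{X^c}$. Thus $e_X\le e_Z+3\delta$, and $e_Z\le3M\delta$ throughout the hierarchy.

*Step 4: comparison with the true law.* At a source, $\phi_{\{i\}}=1+\lambda\sigma_iy_i$. At other singletons and at the root, $\phi=1$. Regrouping $\prod_ZR_Z$ gives
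$$\frac{d\mathbb Q_\sigma}{d\mathbb P_\sigma}=\prod_{|Z|>1}\frac{\phi_Z}{\psi_Z}.$$
Since $|\ln(\phi_Z/\psi_Z)|\le\min\{2,4|\phi_Z-\psi_Z|\}$ and $\phi_Z\phi_{Z^c}\le9/4$,
$$\mathbb E_\sigma\mathrm{KL}(\mathbb Q_\sigma\|\mathbb P_\sigma)=\sum_{|Z|>1}\mathbb E_\sigma\mathbb E_0\Big[D_Z\ln\frac{\phi_Z}{\psi_Z}\Big]\le\sum_{|Z|>1}(2e_Z+9\delta)\le15M^2\delta.$$
For $Z=\{v\}$ we have $\phi_Z=1$ and $\|\phi_{Z^c}-1\|_1\le4\gamma$. By Pinsker's inequality, the required distance is at most $\sqrt{30M^2\delta}+3M\delta+4\gamma<1/20$. ∎

**Lemma 5 (Reward function).** Let $m\ge2$ and $w\ge32m$. For $z\in\{\pm1\}^w$, let $\bar z$ be the mean of its coordinates. There is a function $f$ with $|f(z)-\bar z^m|\le2^{1-m}$ whose Fourier coefficients $\hat f(J)$ vanish for $|J|\le w/32$.

*Proof.* Hoeffding's inequality gives $\mathbb P(|\bar z|>1/2)\le2e^{-w/8}$. For $g$ of degree at most $w/32$, Cauchy–Schwarz and Fact 1 give
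$$|\mathbb E[g\bar z^m]|\le2^{-m}\|g\|_1+\sqrt2e^{-w/16}\|g\|_2\le\big(2^{-m}+\sqrt2e^{-w/32}\big)\|g\|_1\le2^{1-m}\|g\|_1.$$
By Hahn–Banach, some $f_0$ with $\|f_0\|_\infty\le2^{1-m}$ satisfies $\mathbb E[gf_0]=\mathbb E[g\bar z^m]$ for all such $g$. Take $f=\bar z^m-f_0$. ∎

We now prove Theorem 2.

**Parameters.** Set
$$w=\lfloor\log K\rfloor,\quad\nu=\frac{\log H}{w}\ge1,\quad m=\lceil\log(12A)\rceil,\quad j=2\lceil16\nu\rceil,\quad q=j^22^{\lceil128\nu\rceil},$$
and $\Delta=2^m\varepsilon/3\in[4A\varepsilon,8A\varepsilon]$. Condition 1 gives $1/c\le\xi\le\log K$, $m+1\le6c\xi$ and $\nu\le2\log d/\xi$. Also, $\log(4q)\le142\nu$ and $j\le34\nu$. For small enough $c$, it follows that $d$ exceeds any fixed constant and
$$w\ge32m,\qquad(4q)^{m+1}\le\sqrt d,\qquad j\le\log d,\qquad H^{8/j}\le K^{1/4}.\tag{5}$$
Take $f$ from Lemma 5. It has mean zero, $\|f\|_\infty\le5/4$ and $f(1,\dots,1)\ge3/4$.

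**The instance.** Catalogs are disjoint. Agents outside $U$ have zero features and zero rewards. Each agent in $U$ has arms $a\in\{\pm1\}^w$.

Draw a uniform secret $s\in\{\pm1\}^{w\times q}$. For each slot of an agent in $U$, draw an independent uniform context $I\in[q]^w$. Arm $a$ has mean reward $\Delta f(z)$, where $z_l=a_ls_{l,I_l}$.

To define the features, let $\mathbf e_{l,k}$ be the standard basis of $\mathbb R^{w\times q}$ and consider the unit vectors
$$\tilde x(I,a)=\Big(w^{-1/2}\sum_la_l\mathbf e_{l,I_l}\Big)^{\otimes m},\qquad\tilde\theta(s)=\big(s/\sqrt{wq}\big)^{\otimes m}.$$
Their inner product is $q^{-m/2}\bar z^m$, and there are at most $2^{wq+1}$ such vectors. By (5), $d\ge C(wq+1)(4q)^m$. Fact 2 therefore gives a map $\Pi$ into $\mathbb R^d$, independent of $s$, with error at most $(4q)^{-m/2}$.

Put $x=\Pi\tilde x/2$ and $\theta=2\Delta q^{m/2}\Pi\tilde\theta$. Then $\|x\|\le1$. Also $\|\theta\|\le\Delta\sqrt d\le1$, by (1), (5) and $d\le T$. The misspecification is
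$$|\Delta f(z)-\theta^\top x|\le(2^{1-m}+2^{-m})\Delta=\varepsilon.$$

**Simulation by noisy parities.** Let $\lambda=\Delta\sum_J|\hat f(J)|$. By Parseval's identity, $\lambda\le2\Delta\sqrt K$, which is less than $1/2$ by (1). For each slot $i$ of an agent in $U$, with context $I^i$, independently draw $J_i\subseteq[w]$ with probability proportional to $|\hat f(J_i)|$. Set
$$\sigma_i=\prod_{l\in J_i}s_{l,I^i_l},$$
and draw an independent sign $y_i$ with mean $\lambda\sigma_i$. If arm $a$ is pulled, pay
$$y_i\,\operatorname{sign}\hat f(J_i)\prod_{l\in J_i}a_l.$$
Averaged over $J_i$ and $y_i$, this payment has mean $\Delta f(z)$. It therefore simulates the instance exactly, with rewards in $\{\pm1\}$.

Given the contexts and the sets $J_i$, the signs $\sigma_i$ are $j^2$-wise independent and uniform unless some $k$ slots, $1\le k\le j^2$, together use every entry of $s$ an even number of times. Fix $k$ slots and their sets, and suppose $k_l$ of these sets contain $l$. The corresponding $k_l$ indices can be split into equal pairs with probability at most $(j^2/q)^{k_l/2}$. These events are independent across $l$, and $\sum_lk_l\ge kw/32$. So the $k$ slots fail with probability at most $(j^2/q)^{kw/64}\le H^{-2k}$. The total failure probability is at most $\sum_{k\ge1}H^{-k}\le1/20$.

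Condition on contexts and sets for which no failure occurs, and on the protocol's randomness. The secret remains uniform, and the protocol becomes a deterministic function of $y$.

**The hierarchy.** Contract each part from Lemma 1 into one *party*. The resulting graph is a minor of $G$, so its treewidth is at most $\omega$. Attach each $y_i$ to its party as a source. A party receives at most $TF(U)$ bits in total, from its sources and its links. These bits determine all its messages and actions.

Take a rooted tree decomposition of the contracted graph, and assign each party to the highest bag containing it. Build a hierarchy from the bottom up. First merge each party with its sources, one at a time. Then, at each bag, merge one at a time the sets already built for its children and for the parties assigned to it.

Every link leaving a set formed at a bag touches a party in that bag. Indeed, if a party assigned within a child's subtree has a neighbor assigned outside that subtree, the neighbor belongs to the bag. Hence every $W_Z$ in the hierarchy is determined by the bits received by at most $\omega+1$ parties.

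We may therefore take $S=2\omega TF(U)\ge j$ and $M\le N+H\le H^2$. By (1) and (5),
$$\lambda\sqrt{jS}\le16\sqrt2\,c/\sqrt K\le2^{-11}K^{-1/4}\le2^{-11}M^{-4/j}.$$
So Lemma 4 applies to every party.

**Regret.** Fix a slot of an agent in $U$. Under $\mathbb P_0$ its action is independent of $s$, so $\mathbb Ef(z)=0$. The true law of $y$ depends on $s$ only through $\sigma$. By Lemma 4 and the failure bound, the expected mean reward in the slot is at most
$$\frac54\Delta\Big(\frac1{20}+\frac1{20}\Big)=\frac\Delta8.$$
The arm with $a_l=s_{l,I_l}$ has mean at least $3\Delta/4$. Each slot therefore has expected regret at least $\Delta/2\ge2A\varepsilon$. Some fixed secret and contexts attain the average total, which proves the first claim.

For a protocol with amplification $A$, it follows that $B\ge A\varepsilon|U|T$. Take equality in (1) and maximize over $U$. ∎

### C.3 Proof of Theorem 3

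Let $D=C_1d^2\log(dH)$ for a large constant $C_1$, and let $\bar\varepsilon=\varepsilon+D^{p+1}/\sqrt H$. Assume $\bar\varepsilon<1$, since otherwise the claim is trivial. After preprocessing, every point of the ball $\mathcal B$ of radius $1/H$ around $\theta$ has prediction error at most $\bar\varepsilon$.

**Protocol.** All agents keep the same ellipsoid $\hat\theta+\mathcal E\supseteq\mathcal B$, initially the ball of radius 2 around the origin. In each slot, let $x^+$ maximize $x^\top\hat\theta+2\|x\|_{\mathcal E}$.

- If $\|x^+\|_{\mathcal E}>D\bar\varepsilon$, the slot is *wide*, and $x^+$ is played.
- Otherwise it is *narrow*. Keep the arms with $\|x\|_{\mathcal E}\le3D\bar\varepsilon$, and let $g(x)$ be their gaps under $\hat\theta$. Play each with probability $\bar\varepsilon/(K(\bar\varepsilon+g(x)))$, giving the remaining mass to a greedy one. This is inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020).

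Let $x^*$ maximize $x^\top\theta$. The choice of $x^+$ gives
$$(x^*-x^+)^\top\theta+\|x^*\|_{\mathcal E}\le3\|x^+\|_{\mathcal E}.$$
So a wide slot has regret at most $4\|x^+\|_{\mathcal E}$, and a narrow slot keeps $x^*$.

A *phase* is a period during which the ellipsoid is fixed. Over its wide slots, the agents sum $xx^\top$ and $rx$. Over its narrow slots, they sum $1$, $x^{\otimes p}$ and $rx^{\otimes(p-1)}$. These sums have $D^{O(p)}$ bits. They can be added along a spanning tree and broadcast within an epoch of $\tau=LD^{O(p)}$ rounds.

After every epoch, the agents share the sums during the next epoch and then apply the two tests below. If either gives a cut, they update the ellipsoid by Fact 3 and start a new phase. Thus the data of each phase, excluding its last two epochs, pass both tests. Call these slots *tested*.

**Noise.** Let $\eta$ denote reward noise. With probability at least $1-H^{-2}$, the following hold at all times in all phases.

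1. For each semi-axis $u$ of $\mathcal E$, if $Q=\sum_{\rm wide}(x^\top u)^2\ge D^2/d$, then $|\sum_{\rm wide}(x^\top u)\eta|\le Q/(8d)$.
2. For all $u\in\mathcal E$, $|\sum_{\rm narrow}(x^\top u)^{p-1}\eta|\le(4\bar\varepsilon)^pH/D$.

For the first, the exponential supermartingale with parameter $1/(8d)$ gives the bound $Q/(16d)+O(d\log(dH))$. For the second, apply Azuma's inequality on a $1/(pH)$-net of $\mathcal E$, in the norm with unit ball $\mathcal E$. This gives $O((3D\bar\varepsilon)^{p-1}\sqrt{dH\log H})$, which suffices because $\bar\varepsilon\ge D^{p+1}/\sqrt H$. We stop the analysis at the first violation, at an expected cost of $O(1)$.

**Wide test.** Suppose $\sum_{\rm wide}\|x\|_{\mathcal E}^2\ge D^2$. Some semi-axis $u$ has $Q\ge d^{-1}\sum_{\rm wide}\|x\|_{\mathcal E}^2$, so there are at most $dQ/(D\bar\varepsilon)^2$ wide slots. Put $v=\sum_{\rm wide}(x^\top u)x$, and note that $\|v\|_{\mathcal E}\ge Q$. For every $\theta'\in\mathcal B$, Cauchy–Schwarz gives
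$$\Big|\sum_{\rm wide}(x^\top u)r-v^\top\theta'\Big|\le\frac{\sqrt d\,Q}{D}+\frac Q{8d}\le\frac{\|v\|_{\mathcal E}}{4d}.$$
So one of $\pm v$ gives a cut as in Fact 3 that retains $\mathcal B$.

**Narrow test.** Let $n'$ be the number of narrow slots in the phase. With sums over those slots, define
$$\Phi(u,\theta')=\sum(x^\top u)^{p-1}(r-x^\top\theta'),\qquad\Gamma(u)=\frac14\sum(x^\top u)^p+(4\bar\varepsilon)^p(n'+H/D).$$
Since $\bar\varepsilon|z|^{p-1}\le z^p/4+(4\bar\varepsilon)^p$, we have $|\Phi(u,\theta')|\le\Gamma(u)$ for all $u\in\mathcal E$ and $\theta'\in\mathcal B$.

If $|\Phi(u,\hat\theta)|>\Gamma(u)$ for some $u\in\mathcal E$, this affine constraint separates $\hat\theta$ from $\mathcal B$ and gives a cut. Otherwise, for $u=\theta-\hat\theta$,
$$\sum(x^\top u)^p=\Phi(u,\hat\theta)-\Phi(u,\theta)\le2\Gamma(u).$$
With $Z(x)=|x^\top(\theta-\hat\theta)|/(4\bar\varepsilon)$, this says $\sum Z^p\le4(n'+H/D)$.

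**Regret.** Every ellipsoid contains $\mathcal B$, so Fact 3 bounds the number of phases by $D$. There are at most $2DN\tau$ untested slots. Tested wide slots cost at most $4D/\bar\varepsilon$ per phase, and at most $4D^2/\bar\varepsilon\le4\bar\varepsilon H$ in total. Since $Z\le D$ in narrow slots,
$$\mathbb E\sum_{\rm narrow}Z^p\le8H+2D^{p+1}N\tau+1.\tag{6}$$

Let $a=K^{1/(p-1)}$. In a narrow slot, arm $x$ has regret at most
$$2\bar\varepsilon+g(x)+4\bar\varepsilon Z(x)+\big(4\bar\varepsilon Z(x^*)-g(x^*)\big).$$
Averaging over the played arm, $\mathbb Eg\le\bar\varepsilon$ and $\mathbb EZ\le1+\mathbb EZ^p$.

The last term is at most $4\bar\varepsilon a$ unless both $Z(x^*)\ge a$ and $g(x^*)\le4\bar\varepsilon Z(x^*)$. In that case $x^*$ is played with probability at least $1/(8KZ(x^*))$, so
$$\mathbb EZ^p\ge\frac{Z(x^*)^{p-1}}{8K}\ge\frac{Z(x^*)}{8a}.$$
In either case, the slot's conditional expected regret is $O(a\bar\varepsilon(1+\mathbb EZ^p))$. Summing and using (6),
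$$\mathbb ER(T)=O\big(a\bar\varepsilon H+KD^{p+1}N\tau\big).$$
Substituting $\bar\varepsilon$ and $\tau$ proves Theorem 3. ∎
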